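# Polynomial-Time Tomography of Bounded-Rank Mixtures and of Generic Clifford-Encoded Matrix Product States with a Mixed Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods for finding a hidden Clifford frame use equations that Bell samples satisfy exactly. Mixing different states spoils these equations, and so does entanglement between the latent blocks. We restore them by steering a random purification. First, we prove that if a class of pure states is learnable in polynomial time, then so are its mixtures of any fixed rank, even after a fixed number of qubits is discarded. The reduction is black-box and assumes nothing about the weights or overlaps of the components. For fixed block size, it covers bounded-rank mixtures of Clifford-encoded block-product states with unrelated encoders and partitions. Second, we learn qubit matrix product states of fixed bond dimension $\chi=2^b$ behind an arbitrary unknown Clifford in polynomial time. This requires a local nondegeneracy condition, which random tensors satisfy with high probability, and one boundary bond that is either mixed or left unencoded. For $\chi=2$, one maximally mixed input qubit or one unencoded end qubit suffices. We also show that the exponent of a black-box reduction must grow linearly with the rank.

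## I. Introduction

A structural promise can reduce both the number of copies and the computation needed for quantum state tomography. Matrix product states (MPS) [1] and states with few non-Clifford gates [2,3] admit both savings. It is natural to ask which promises remain useful when they hold only in an unknown Clifford frame.

Liao and Zhuang [4] studied *Clifford-encoded block-product* (CEBP) states, in which an unknown Clifford acts on a product of small, possibly mixed blocks. Their protocol uses polynomially many copies, but its postprocessing scans all $4^n$ Pauli operators. For pure states, Haug [5] and Aguilar, Jerbi, Eisert and Bittel [6] find hidden tensor factors efficiently. They use the fact that each pure factor imposes a quadratic equation on Bell samples.

Two natural extensions defeat this method. The first, proposed in Ref. [4], allows Clifford channels and mixtures of states with different frames. Bell measurements then pair different components, and the equations become noisy. The second replaces the product by an MPS, as in Clifford-enhanced tensor networks [7,8]. The latent sites are then no longer pure, and their equations fail again. This raises the question: *can a hidden frame be found in polynomial time when the state is not a product in that frame?*

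We give two positive answers.

1. **Mixtures.** Every polynomial-time learner for a class of pure states yields one for its mixtures of bounded rank, with a bounded number of discarded qubits. This solves the extension proposed in Ref. [4], in polynomial time, when these two parameters and the block size are fixed.
2. **Entangled cores.** A nondegenerate Clifford-encoded qubit MPS of fixed bond dimension is learnable in polynomial time if one boundary bond is mixed or unencoded. To our knowledge, this is the first such algorithm for an unrestricted encoder and a generic core entangled across every bond.

Both results use the random purification channel of Tang, Wright and Zhandry [9]. Earlier applications to tomography learn the purification itself [10,11], which requires it to lie in a learnable class. We instead measure the purifying register, using the steering principle of Schrödinger and of Hughston, Jozsa and Wootters [12]. This produces many copies of a vector in the support that has more structure than the state itself.

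The closest general reduction that we know is due to Arunachalam and Dutt [13]. It learns superpositions but needs an agnostic learner for the base class. Ours needs a learner that works only on exact members of the class. For classical distributions, closure under mixtures holds for sample complexity [14], while its computational version runs into learning parity with noise (LPN).

Section II defines the state classes. Section III describes the protocols and states their guarantees, Sec. IV gives limitations, and Sec. V lists open questions. The Supplemental Material (SM) contains the proofs.

## II. State Classes and Learning Problem

We write $\psi$ both for a unit vector and for its projector. A CEBP state of block size $d$ has the form $C(\bigotimes_\alpha\rho_\alpha)C^\dagger$, where $C$ is a Clifford unitary and each block has at most $d$ qubits [4].

*Mixtures.* Let $\mathcal C$ be a set of pure states on $n+a$ qubits, and let $E$ be a fixed set of $a$ of these qubits. We consider states

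$$\rho=\sum_i p_i\operatorname{Tr}_E\psi_i,\qquad \psi_i\in\mathcal C,\qquad \operatorname{rank}\rho\le r. \tag{1}$$

The weights $p_i>0$ and the number of terms are arbitrary. For example, any mixture of $k$ members of $\mathcal C$ has this form with $a=0$ and $r=k$.

An *$(N,T,\eta)$-learner* for $\mathcal C$ is a quantum algorithm that runs in time $T$ on $N$ input registers. It outputs a description of a state $\phi$, from which $\phi$ can be prepared in time $T$. On input $\psi^{\otimes N}$ with $\psi\in\mathcal C$, it achieves $\|\phi-\psi\|_1\le\eta$ with probability at least $2/3$. No accuracy is required on other inputs.

*Encoded matrix product states.* Let $\chi=2^b$ with $b\ge1$, and let $A_1,\dots,A_m:\mathbb C^\chi\to\mathbb C^2\otimes\mathbb C^\chi$ be isometries, with $m\ge2$. Each emits one qubit from a bond register. For $j<m$, *site $j$* is the $j$th emitted qubit. *Site $m$* consists of the last emitted qubit and the final bond, so there are $n=m+b$ qubits in total. Given a bond state $\tau_1$, set

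$$W_m=A_m,\qquad W_j=(I\otimes W_{j+1})A_j,\qquad \tau_{j+1}=\operatorname{Tr}_{\mathbb C^2}(A_j\tau_jA_j^\dagger).$$

For an arbitrary $n$-qubit Clifford $C$, define the *mixed-boundary* state and the *anchored* pure state by

$$\rho=CW_1\tau_1W_1^\dagger C^\dagger,\qquad |\Psi\rangle=(I_{\mathsf B}\otimes CW_1)|\tau_1\rangle. \tag{2}$$

Here $|\tau_1\rangle$ purifies $\tau_1$ on a $b$-qubit register $\mathsf B$.

For a group $G$ of Pauli strings modulo phases and an isometry $W$, define

$$\operatorname{sep}(G,W)=\min\Big\{\Big\|\sum_{P\in G}PWv_P\Big\|^2:\ \sum_{P\in G}\|v_P\|^2=1\Big\}.$$

This is positive exactly when the translates by $G$ of the image of $W$ are linearly independent subspaces.

**Definition 1.** The MPS is *$g$-nondegenerate* if the following hold.

1. $\tau_j\succeq gI$ for all $j\le m$.
2. $\operatorname{sep}(G,A_s)\ge g$ for every Pauli group $G$ of order two on a site $s$.
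3. $\operatorname{sep}(G,(I\otimes A_s)A_{s-1})\ge g$ for every Pauli group $G$ of order four on sites $s-1,s$ whose restriction to site $s$ has order four.

These conditions do not involve $C$.

**Problem 2.** Given copies of a state $\omega$ of the form (1) or (2), the parameters of its class, and $\varepsilon,\delta\in(0,1)$, output a circuit preparing a state $\widehat\omega$ such that $\|\widehat\omega-\omega\|_1\le\varepsilon$ with probability at least $1-\delta$.

**Theorem 3 (Informal).** Problem 2 can be solved in polynomial time in two cases:

- for the states (1), when $\mathcal C$ has a polynomial-time learner and $r,a$ are fixed;
- for the states (2), when $\chi$ is fixed and $1/g$ is polynomially bounded.

## III. Time-Efficient Learning Protocols

### A. Steering a random purification

The random purification channel converts copies of a rank-$R$ state $\sigma$ into copies of one purification, with an $R$-dimensional purifying register. The basis of that register is unknown, but it is the same for every copy. Projecting each purifying register onto the same vector therefore leaves identical pure states, and every vector in the support of $\sigma$ arises in this way.

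A learner that uses $N$ copies barely notices an error much smaller than $N^{-1/2}$ in its input vector. It is thus enough to try a net of projections, and this net has polynomial size for fixed $R$.

**Lemma 4 (Steering).** Given $R,N\ge1$ and $w\in(0,1]$, there is an explicit set $\mathcal U$ of $(2RN/w)^{O(R)}$ unit vectors in $\mathbb C^R$ with the following property. Let $\Phi\in\mathcal H\otimes\mathbb C^R$ purify $\sigma$, and let $\psi\in\operatorname{supp}\sigma$ satisfy $\langle\psi|\sigma^{-1}|\psi\rangle\le1/w$. Then for some $u\in\mathcal U$, the output of the following procedure is within trace distance $0.06$ of $\psi^{\otimes N}$.

*Steering with $u$:* take $\lceil200N/w\rceil$ copies of $\Phi$, test each purifying register for the state $\bar u$, and keep the first $N$ systems that pass. Report failure if fewer pass.

### B. Unmixing

We apply the lemma to $\sigma=\rho\otimes I_E/2^a$, whose support contains every component $\psi_i$. Most of the weight lies on components that steering can reach. A Frank–Wolfe iteration [15] then assembles an estimate, without having to identify the true weights.

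**Algorithm 1. Tomography of a bounded-rank mixture.**

1. Convert copies of $\sigma$ into copies of one random purification.
2. Given the current estimate $\widehat\rho$, search for $u\in\mathcal U$ such that steering with $u$, followed by the learner, often returns a $\phi$ for which $\operatorname{Tr}[(\rho-\widehat\rho)(\rho-\operatorname{Tr}_E\phi)]$ is small or negative.
3. Record one such $\phi$. Let $\widehat\rho$ be the average of the recorded states $\operatorname{Tr}_E\phi$.
4. Repeat steps 2 and 3 for $O(r/\varepsilon^2)$ rounds.

### C. Recovering a hidden chain

Every $\chi$-dimensional subspace of $\mathbb C^2\otimes\mathbb C^\chi$ contains a product vector [16]. The image of $A_1$ is such a subspace. Hence the support of $\rho$ in Eq. (2) contains a vector in which the first latent qubit is pure. After steering to that vector, the quadratic equations of Refs. [5,6] reveal this qubit.

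Other steering directions may produce false candidates. We reject them by a rank test. Discarding the true first site leaves a state of rank $\chi$, whereas discarding any other Clifford-encoded qubit leaves rank $2\chi$. Moreover, discarding the true site gives a shorter chain with a mixed boundary, so the step can be repeated.

**Algorithm 2. Tomography of an encoded MPS.**

1. Randomly purify the current state. For each $u\in\mathcal U$, steer with $u$, Bell sample, and list the candidate one-qubit factors.
2. Select the candidate whose removal leaves rank at most $\chi$.
3. Move it to a physical qubit by a Clifford. On later copies, apply this Clifford and discard that qubit.
4. After $m-1$ rounds, apply all the recovered Cliffords to fresh copies and perform ordinary MPS tomography.

Each round recovers a discrete object exactly, so errors do not accumulate along the chain.

### D. End-to-end guarantees

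**Theorem 5 (Closure under mixtures and marginals).** Suppose $\mathcal C$ has an $(N,T,\varepsilon^2/(32r))$-learner and $\rho$ has the form (1). Put $R=2^ar$. With probability at least $1-\delta$, Algorithm 1 returns $J=O(r/\varepsilon^2)$ outputs $\phi_1,\dots,\phi_J$ of the learner such that

$$\Big\|\rho-\frac1J\sum_{t=1}^J\operatorname{Tr}_E\phi_t\Big\|_1\le\varepsilon .$$

It uses $\operatorname{poly}(N,R,1/\varepsilon,\log(1/\delta))$ copies and time $(2NR/\varepsilon)^{O(R)}\operatorname{poly}(n,T,\log(1/\delta))$.

The theorem applies, for example, to pure fermionic Gaussian states [17], constant-degree phase states [18] and constant-depth lattice states [19]. For the setting of Ref. [4] it gives the following.

**Corollary 6 (Clifford channels and mixed frames).** Fix $d$, $a$ and $r$. Let $\rho$ have rank at most $r$ and be a mixture of states $\operatorname{Tr}_E\omega_i$. Here each $\omega_i$ is a CEBP state of block size $d$ on $n+a$ qubits, with its own encoder and partition. Then $\rho$ can be learned in time $\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$, with no further assumption.

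**Theorem 7 (Encoded MPS tomography).** If the MPS is $g$-nondegenerate, then for every Clifford $C$, either state in Eq. (2) can be learned with copy and time complexity

$$(n/g)^{O(\chi)}\operatorname{poly}(1/\varepsilon,\log(1/\delta)).$$

With probability at least $1-\delta$, the algorithm also recovers $C$ exactly, up to Cliffords on individual latent sites.

**Proposition 8 (Nondegeneracy is typical).** Let the $A_j$ be independent, each with density at most $\vartheta$ with respect to Haar measure. Let $\tau_1$ equal $I/\chi$, or be produced from a fixed bond state by $b$ further such steps. With probability at least $1-\delta$, the MPS is $g$-nondegenerate for $g=(\delta/(\vartheta n))^{c}$, where $c$ depends only on $\chi$.

For example, take a staircase of Haar-random two-qubit gates acting on $|0\cdots0\rangle$, followed by any Clifford on all qubits except the first. With high probability over the gates, the output is learnable in polynomial time. The Clifford may act on all qubits if the first input qubit is maximally mixed.

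The two theorems also combine, with the anchored states serving as $\mathcal C$. For fixed $\chi$ and polynomial $1/g$, this handles bounded-rank mixtures of encoded chains with different tensors and encoders. Discarding both boundary bonds handles a Clifford-encoded interior segment of a chain.

## IV. Limits of the Reduction

Call a reduction *black-box* if it accesses the learner and the preparation routine only through unitary implementations, including inverses and controlled versions, and builds its answer from descriptions in the learner's output format. Let $Q$ bound both its number of calls and the number of descriptions in its answer. Algorithm 1 is of this kind.

**Proposition 9.** A black-box reduction that learns uniform mixtures of $k$ orthogonal members of an arbitrary class, with error $\varepsilon<1$ and constant success probability, needs

$$Q=\Omega\Big(\sqrt{\tbinom{N+k-1}{k-1}/k}\Big).$$

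For equal superpositions of two orthogonal members, it needs $Q=\Omega(2^{N/2})$.

For fixed $k$ the first bound is $\Omega(N^{(k-1)/2})$. Thus, for $a=0$, the exponent in Theorem 5 is optimal up to a constant factor.

Some restriction on mixedness is also needed in Corollary 6, at least when the output is a CEBP description. The reason is the standard noisy-parity obstruction [20]. Let $\rho$ be the diagonal state of $(x,s\cdot x+e)$, with $x$ uniform and $\Pr[e=1]=1/8$. It is a CEBP state with $d=1$. Its only nonidentity Pauli with nonzero expectation is $P=Z^{(s,1)}$, and that expectation is $3/4$.

Now let $\widehat\rho$ be a CEBP state with $\|\widehat\rho-\rho\|_1\le1/4$. Every nonidentity block factor of $P$ has expectation at least $1/2$ in absolute value in $\widehat\rho$. It therefore has nonzero expectation in $\rho$ and equals $P$. Listing the single-block Paulis of $\widehat\rho$ then reveals $s$ and solves LPN.

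## V. Discussion

Mixedness plays two roles here. Extensive entropy can encode LPN. A bounded amount of entropy instead gives access to a whole subspace, in which some vectors may be much easier to analyze than the given state.

We have not resolved the case of a pure MPS with every qubit encoded. For nondegenerate chains, Theorem 7 reduces it to finding the first $b$ latent qubits. Degenerate tensors and larger site dimensions also remain open. For the latter, a product vector need not exist.

Our protocols use collective operations on polynomially many copies, and we have not optimized their exponents. It would be interesting to know whether Corollary 6 can be achieved with two-copy measurements.

## References

[1] M. Cramer et al., Nat. Commun. **1**, 149 (2010).

[2] A. Montanaro, arXiv:1707.04012.

[3] S. Grewal, V. Iyer, W. Kretschmer and D. Liang, arXiv:2305.13409.

[4] P. Liao and Q. Zhuang, *Sample-efficient tomography of a class of mixed states with extensive entanglement and magic*, arXiv:2609.27177.

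[5] T. Haug, *Efficient learning of Clifford-scrambled product states*, arXiv:2609.27128.

[6] G. Aguilar, S. Jerbi, J. Eisert and L. Bittel, arXiv:2609.27565.

[7] G. Lami, T. Haug and J. De Nardis, PRX Quantum **6**, 010345 (2025).

[8] X. Qian, J. Huang and M. Qin, Phys. Rev. Lett. **133**, 190402 (2024).

[9] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help* (2025).

[10] A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2511.15806.

[11] A. Sen, arXiv:2609.12219.

[12] L. Hughston, R. Jozsa and W. Wootters, Phys. Lett. A **183**, 14 (1993).

[13] S. Arunachalam and A. Dutt, arXiv:2606.07425.

[14] H. Ashtiani, S. Ben-David and A. Mehrabian, arXiv:1706.01596.

[15] M. Frank and P. Wolfe, Naval Res. Logist. Q. **3**, 95 (1956).

[16] B. Kraus, J. I. Cirac, S. Karnas and M. Lewenstein, Phys. Rev. A **61**, 062302 (2000).

[17] L. Bittel, A. A. Mele, J. Eisert and L. Leone, PRX Quantum **6**, 030341 (2025).

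[18] S. Arunachalam, S. Bravyi, A. Dutt and T. Yoder, arXiv:2208.07851.

[19] Z. Landau and Y. Liu, *Learning quantum states prepared by shallow circuits in polynomial time*, STOC 2025.

[20] M. Kearns et al., *On the learnability of discrete distributions*, STOC 1994.

[21] C. Bădescu and R. O'Donnell, *Improved quantum data analysis*, STOC 2021.

[22] A. Bakshi et al., *Learning the closest product state*, STOC 2025.

[23] R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.

[24] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

# Supplemental Material

## S1. Conventions and Cited Tools

Trace distance is half the trace norm, and inverses are taken on supports. We use three known algorithms.

**Random purification** ([9]; [10, Theorem 1.1]). For all $M$ and $R$, there is a channel that maps $\sigma^{\otimes M}$ to $\mathbb E_\Phi\,\Phi^{\otimes M}$ for every $n$-qubit state $\sigma$ of rank at most $R$. Here $\Phi$ is a uniformly random purification with purifying register $\mathbb C^R$. The channel can be implemented to diamond error $\delta$ in time $\operatorname{poly}(M,n,\log(1/\delta))$. (If $R>2^n$, replace $R$ by $2^n$.)

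We always condition on $\Phi$ and charge the implementation error to the failure probability.

**Threshold search** ([21, Theorem 1.1]). Suppose one of $L$ two-outcome tests accepts a state with probability greater than $1/2$. Using $\operatorname{poly}(\log L,\log(1/\delta))$ copies, one can find, with probability at least $1-\delta$, a test that accepts with probability greater than $1/4$.

The algorithm goes through the list, applying measurements whose Kraus operators are explicit functions of the number of accepting copies. Its time is therefore polynomial in $L$, the number of copies and the circuit size of the tests. We need it only to save copies, since running every test on fresh copies gives the same time bound.

**MPS tomography** ([1]; see also [22]). A pure $n$-qubit state with Schmidt rank at most $\chi$ across every cut of a known ordering can be learned to trace-norm error $\varepsilon$, with probability at least $1-\delta$, in time $\operatorname{poly}(n,\chi,1/\varepsilon,\log(1/\delta))$. The output is a preparation circuit.

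## S2. Steering and Unmixing

### S2.1 Proof of Lemma 4

Write $\Phi=\sum_iKe_i\otimes e_i$. Then $KK^\dagger=\sigma$ and $\|K\|\le1$. A successful test for $\bar u$ leaves the unnormalized vector $Ku$.

Let $\mathcal U$ be a $\theta$-net of the unit sphere, with $\theta=\sqrt{w/N}/40$. Normalizing the points of a cubic grid gives such a net of size $O(\sqrt R/\theta)^{2R}$.

Put $v=K^\dagger\sigma^{-1}\psi$. Then $Kv=\psi$ and $\|v\|^2=\langle\psi|\sigma^{-1}|\psi\rangle\le1/w$. For $u_0=v/\|v\|$, the vector $Ku_0$ is therefore a positive multiple of $\psi$ with norm at least $\sqrt w$. Choose $u\in\mathcal U$ within distance $\theta$ of $u_0$. Then

$$\|Ku\|^2\ge\frac w2,\qquad \Big\|\frac{Ku}{\|Ku\|}-\psi\Big\|\le\frac{2\theta}{\sqrt w}=\frac1{20\sqrt N}.$$

For unit vectors, $1-|\langle\phi|\psi\rangle|^{2N}\le N\|\phi-\psi\|^2$. Hence $N$ retained systems are within trace distance $1/20$ of $\psi^{\otimes N}$. The expected number of tests needed for $N$ successes is at most $2N/w$. By Markov's inequality, the procedure fails with probability at most $1/100$. ∎

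### S2.2 Proof of Theorem 5

Set $\gamma=\varepsilon^2/(32r)$, $w=\gamma/R$ and $J=\lceil2/\gamma\rceil$. The state $\sigma=\rho\otimes I_E/2^a$ has rank at most $R$. A single use of the purification channel supplies all copies of $\Phi$ needed below. Write $\rho_i=\operatorname{Tr}_E\psi_i$.

*Reachable components.* Since $p_i\rho_i\preceq\rho$, each $\psi_i$ lies in $\operatorname{supp}\sigma$. Moreover,

$$\sum_ip_i\langle\psi_i|\sigma^{-1}|\psi_i\rangle=2^a\sum_ip_i\operatorname{Tr}(\rho^{-1}\rho_i)=2^a\operatorname{rank}\rho\le R.$$

Call $i$ *reachable* if $\langle\psi_i|\sigma^{-1}|\psi_i\rangle\le1/w$. By Markov's inequality, the unreachable indices have total weight at most $\gamma$.

*One round.* Let $\widehat\rho_t$ be the estimate after $t$ rounds, with $\widehat\rho_0=|0^n\rangle\langle0^n|$. Define

$$G_t(\omega)=\operatorname{Tr}[(\rho-\widehat\rho_t)(\rho-\omega)].$$

The numbers $y_i=\operatorname{Tr}[(\rho-\widehat\rho_t)\rho_i]$ lie in $[-1,1]$. Their weighted mean therefore exceeds the largest reachable $y_i$ by at most $2\gamma$. Equivalently, some reachable $i$ has $G_t(\rho_i)\le2\gamma$. If $\|\phi-\psi_i\|_1\le\gamma$ for this $i$, then $G_t(\operatorname{Tr}_E\phi)\le3\gamma$.

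For each $u\in\mathcal U$, define a test on $O(N/w+\gamma^{-2})$ copies of $\Phi$:

1. Steer with $u$, rejecting if this fails. Run the learner to obtain $\phi$.
2. Estimate $G_t(\operatorname{Tr}_E\phi)$ to within $\gamma$, with failure probability at most $0.01$.
3. Accept if the estimate is at most $4\gamma$.

Step 2 uses swap tests. Indeed, $G_t$ is a signed sum of four overlaps between $\rho$, which is a marginal of $\Phi$, and states that we can prepare.

By Lemma 4, some test accepts with probability at least $2/3-0.06-0.01>1/2$. Threshold search, run with failure probability $\delta/(4J)$, finds a $u$ whose test accepts with probability above $1/4$. For this $u$, step 1 returns a $\phi$ with $G_t(\operatorname{Tr}_E\phi)\le5\gamma$ with probability at least $1/4-0.01$.

Repeat step 1 with this $u$ on $O(\log(J/\delta))$ fresh batches. Estimate every resulting value of $G_t$ to within $\gamma$, and keep the hypothesis with the smallest estimate. Except with probability $\delta/(4J)$, this gives $\omega_{t+1}=\operatorname{Tr}_E\phi_{t+1}$ with

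$$G_t(\omega_{t+1})\le7\gamma.$$

*Convergence.* For $t\ge1$ set $\widehat\rho_t=t^{-1}\sum_{s\le t}\omega_s$, and let $D_t=t(\rho-\widehat\rho_t)$. Then $D_0=0$ and $D_{t+1}=D_t+\rho-\omega_{t+1}$. Hence

$$\|D_{t+1}\|_2^2=\|D_t\|_2^2+2tG_t(\omega_{t+1})+\|\rho-\omega_{t+1}\|_2^2\le\|D_t\|_2^2+14t\gamma+2.$$

Summing gives $\|\rho-\widehat\rho_J\|_2^2\le7\gamma+2/J\le8\gamma$. The operator $\rho-\widehat\rho_J$ is traceless and has at most $r$ positive eigenvalues. Therefore

$$\|\rho-\widehat\rho_J\|_1=2\operatorname{Tr}(\rho-\widehat\rho_J)_+\le2\sqrt r\,\sqrt{8\gamma}=\varepsilon.$$

Finally, $|\mathcal U|=(2NR/\varepsilon)^{O(R)}$. The time depends polynomially on $|\mathcal U|$, and the number of copies depends polynomially on $\log|\mathcal U|$. This gives the stated bounds. ∎

## S3. Hidden Tensor Factors of Pure States

The method of this section is due to Refs. [5,6]. We give proofs in the form needed here, including the case of nearly stabilized states.

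### S3.1 Factor recovery

Label Paulis $P_x$ by $x\in\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]$. A Bell sample of $\psi$ is the outcome $x$ of measuring $\psi^{\otimes2}$ in the basis $(P_x\otimes I)|\mathrm{EPR}\rangle^{\otimes n}$. We use three standard facts.

- A Clifford $C$ relabels outcomes by $x\mapsto F_Cx+t_C$, where $F_C$ is its symplectic matrix. This holds because $CC^{\mathsf T}$ is a Pauli up to phase.
- For a product of pure blocks, the block components of $x$ are independent. On each block $\alpha$, the swap test gives $q_\alpha(x):=\sum_{i\in\alpha}x_i^Xx_i^Z=0$.
- The observable $P_p\otimes P_p$ takes the value $(-1)^{[p,x]}$, up to a sign depending only on $p$. Hence, for independent samples $x,x'$,

$$\Pr\big([p,x+x']=1\big)=\tfrac12\big(1-\langle\psi|P_p|\psi\rangle^4\big). \tag{S1}$$

The *label space* of a latent block consists of the labels of its Paulis after conjugation by $C$.

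**Lemma S.1.** Let $\psi=C\bigotimes_\alpha\psi_\alpha$, with pure blocks of any sizes. Suppose $|\langle\psi|P|\psi\rangle|\le1-g$ for every nonidentity Pauli $P$. From $O(n^2/g^2)$ copies, a polynomial-time algorithm computes an orthogonal decomposition of $\mathbb F_2^{2n}$ into nondegenerate subspaces, called *atoms*. With probability at least $0.99$, the label space of every block is a sum of atoms.

*Proof.* Compute the linear space of Boolean polynomials $f$ of degree at most two that vanish on all the Bell samples. For each such $f$, define $T_f$ by

$$[x,T_fy]=f(x+y)+f(x)+f(y)+f(0).$$

These operators are self-adjoint for the symplectic form, and they form a linear space $\mathcal T$. Let $\mathcal Z$ consist of the elements of $\mathcal T$ that commute with all of $\mathcal T$. On $\mathcal Z$, the map $T\mapsto T^2+T$ is linear. Its kernel $\mathcal I$ is thus a computable space of commuting idempotents.

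Define the atoms as the nonzero joint eigenspaces of $\mathcal I$. They are found by splitting successively along a basis of $\mathcal I$. They sum to $\mathbb F_2^{2n}$ and are mutually orthogonal, so each is nondegenerate.

This construction is covariant under affine symplectic maps, so we may analyze it with $C=I$. The operator $T_{q_\alpha}$ is the projection $\pi_\alpha$ onto block $\alpha$, so $\pi_\alpha\in\mathcal T$. It remains to show that every $T_f\in\mathcal T$ is block diagonal, since then $\pi_\alpha\in\mathcal I$.

Suppose $T_f$ couples block $\alpha$ to its complement. Split two independent samples accordingly as $(y,z)$ and $(y',z')$. Then

$$f(y,z)+f(y',z)+f(y,z')+f(y',z')=[(y+y',0),T_f(0,z+z')].$$

By Eq. (S1), each nonzero linear form equals one on a difference of samples with probability at least $g/2$. Apply this first to $y+y'$ and then to the independent vector $z+z'$. The right side equals one with probability at least $g^2/4$.

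Each of the four arguments on the left is distributed as a Bell sample, so $\Pr(f\ne0)\ge g^2/16$. There are at most $2^{4n^2}$ polynomials. A union bound shows that $O(n^2/g^2)$ samples exclude all such $f$ with probability at least $0.99$. ∎

### S3.2 Pure CEBP states without a gap assumption

**Lemma S.2.** For fixed $d$, pure CEBP states of block size $d$ have an $(N,T,\eta)$-learner with $N,T=\operatorname{poly}(n,1/\eta)$.

*Proof.* We first remove approximate stabilizers, in the spirit of Refs. [3,4]. For a small absolute constant $c$, set

$$\theta=\frac{c\eta^2}{16^dn^4},\qquad\kappa=\frac1{100(n+1)},\qquad M=\Big\lceil\frac{2n+\ln(1/\kappa)}{\theta}\Big\rceil.$$

*A peeling round.* Draw $M$ independent differences $z=x+x'$ of Bell samples of the current state. Let $U$ be their span and let $S=U^\perp$.

The latent block components of $z$ are independent, with laws $\mu_\alpha$. By Cauchy–Schwarz, $\mu_\alpha(0)\ge\mu_\alpha(v)$ for all $v$. Call a nonzero block vector $v$ *common* if $\mu_\alpha(v)\ge\theta$, and *rare* otherwise. Consider three events.

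- (a) Every $p\in S$ has $\Pr([p,z]=1)<\theta$. This fails with probability at most $4^ne^{-\theta M}\le\kappa$.
- (b) No sampled difference has two rare components. This fails with probability at most $M(n4^d\theta)^2=O(c/n)$.
- (c) If some $p\ne0$ has $\Pr([p,z]=1)\le\kappa/M$, then $S\ne0$. Fixing one such $p$ shows that this fails with probability at most $\kappa$.

Assume all three. Let $v$ be common and let $[p,v]=1$. Whatever the other components of $z$ are, one of the choices $z_\alpha\in\{0,v\}$ gives $[p,z]=1$. Thus $\Pr([p,z]=1)\ge\theta$, and (a) gives $p\notin S$. Every common vector therefore lies in $S^\perp=U$. By (b), every rare component that occurred also lies in $U$. Hence $U$ is a direct sum of subspaces of the blocks, and so is $S$.

Suppose $S\ne0$. By (a) and Eq. (S1), its Paulis have squared expectations above $1-2\theta>1/2$. They commute, because the squared expectations of two anticommuting Paulis sum to at most one. Map a basis of $S$ to single-qubit $Z$ operators by a Clifford. One joint outcome of these operators has probability at least $1-n\theta$, and measuring one copy identifies it with that probability.

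Postselect later copies on this outcome and remove the measured qubits. The projector is a product over the latent blocks, and Cliffords within the blocks separate the stabilized qubits from the rest. The remaining encoding maps one stabilizer code space onto another, so it induces a Clifford on the unmeasured qubits. The new state is therefore exactly a pure CEBP state of block size $d$.

Repeat until $S=0$ or no qubits remain. There are at most $n$ postselections. Together they succeed with probability at least $1-n^2\theta$ and change the state by at most $2n\sqrt{n\theta}\le\eta/2$ in trace norm.

*The remaining state.* When $S=0$, event (c) and Eq. (S1) give the hypothesis of Lemma S.1 with $g=\kappa/(2M)$. Apply a Clifford that maps the atoms to disjoint sets of qubits. The state is now an exact product over some partition of the physical qubits into sets of size at most $d$.

Perform tomography on all sets of at most $d$ qubits. For each qubit $i$, choose such a set $X_i\ni i$ with von Neumann entropy $H(X_i)\le\nu:=c\eta^2/n^2$. Inverse-polynomial accuracy suffices for this, since the true block has entropy zero.

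Let $Y_i=X_i\setminus\bigcup_{l<i}X_l$. These sets partition the qubits. Strong subadditivity and weak monotonicity bound both $H(X\cup Y)$ and $H(X\setminus Y)$ by $H(X)+H(Y)$. Hence $H(Y_i)\le n\nu$, and the marginal on $Y_i$ has an eigenvalue at least $1-n\nu$. By a union bound, the product of the estimated top eigenvectors has infidelity $O(n^2\nu)$.

Restore the removed qubits and undo the Cliffords. For small $c$, the total error is at most $\eta$ and the failure probability is below $1/3$. ∎

*Proof of Corollary 6.* Diagonalizing the blocks writes each $\omega_i$ as a mixture of pure CEBP states of block size $d$. Apply Theorem 5 with the learner of Lemma S.2. ∎

## S4. Recovery of the Hidden Chain

### S4.1 From local to global separation

Two elementary identities will be used. First,

$$\operatorname{sep}(\{I,P\},W)=1-\|W^\dagger PW\|.$$

Second, $\operatorname{sep}(G,W)$ is unchanged when an isometry is applied to an output register on which $G$ acts trivially.

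**Lemma S.3.** Let $W=(I\otimes W'')W'$, where $W':\mathbb C^\chi\to\mathcal H'\otimes\mathbb C^\chi$ and $W'':\mathbb C^\chi\to\mathcal H''$ are isometries. Let $G$ be a Pauli group on $\mathcal H'\otimes\mathcal H''$. Let $G''$ be its restriction to $\mathcal H''$, and let $G_0$ be the kernel of this restriction. Then

$$\operatorname{sep}(G,W)\ge\operatorname{sep}(G'',W'')\operatorname{sep}(G_0,W').$$

*Proof.* Write $P=P'\otimes P''$ and group the terms by $P''$:

$$\sum_{P\in G}PWv_P=\sum_{Q\in G''}(I\otimes QW'')z_Q,\qquad z_Q=\sum_{P:\,P''=Q}(P'\otimes I)W'v_P.$$

The quantity $\operatorname{sep}$ is the least eigenvalue of a Gram matrix, so its defining inequality survives tensoring with $I_{\mathcal H'}$. The squared norm of the sum is thus at least $\operatorname{sep}(G'',W'')\sum_Q\|z_Q\|^2$.

The Paulis $P'$ appearing in $z_Q$ form a coset of $G_0$. Multiplying by one of them and absorbing phases gives $\|z_Q\|^2\ge\operatorname{sep}(G_0,W')\sum_{P''=Q}\|v_P\|^2$. ∎

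**Lemma S.4.** For a $g$-nondegenerate MPS and $j<m$:

- (a) Every nonidentity Pauli $P$ on sites $j,\dots,m$ has $\|W_j^\dagger PW_j\|\le1-g$.
- (b) Every Pauli group $G$ of order four on these sites, other than the Pauli group of site $j$, has $\operatorname{sep}(G,W_j)\ge g^2$.

*Proof.* For (a), let $s$ be the last site on which $P$ acts. Apply Lemma S.3 with the cut just before site $s$. The kernel is trivial, and condition 2 bounds the other factor below by $g$.

For (b), let $s$ be the last site on which $G$ acts. Site $j$ is a single qubit, so $s>j$.

If the restriction of $G$ to site $s$ has order four, cut just before site $s-1$. The kernel is trivial, and condition 3 gives the bound $g$.

Otherwise the restriction has order two, and we cut just before site $s$. Condition 2 bounds the first factor below by $g$. The kernel has order two, so part (a) bounds the second factor below by $g$. ∎

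### S4.2 Proof of Theorem 7

Given the anchored state, we discard $\mathsf B$ while recovering the frame. We maintain the following invariant. At the start of round $j<m$, we can convert each copy of the input into

$$\rho_j=C_jW_j\tau_jW_j^\dagger C_j^\dagger,$$

where $C_j$ is an unknown Clifford. Let $L_j$ be the two-dimensional label space of site $j$ under $C_j$. We find $L_j$ with failure probability at most $\delta/(2m)$.

*Candidates.* Write $A_jv=|0\rangle\otimes A^0v+|1\rangle\otimes A^1v$. The polynomial $\det(tA^0-sA^1)$ is homogeneous of degree $\chi$ in $(s,t)$, or is identically zero. In either case it has a root $(s,t)\ne(0,0)$. A unit vector $v$ in the corresponding kernel satisfies

$$A_jv=\varphi\otimes v',\qquad\varphi\propto s|0\rangle+t|1\rangle.$$

Consider $\psi=C_jW_jv=C_j(\varphi\otimes W_{j+1}v')$. It lies in $\operatorname{supp}\rho_j$, and

$$\langle\psi|\rho_j^{-1}|\psi\rangle=\langle v|\tau_j^{-1}|v\rangle\le1/g.$$

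By Lemma S.4(a), $\psi$ satisfies the hypothesis of Lemma S.1. Atoms have dimension at least two, so on the success event of that lemma, $L_j$ is itself an atom.

Randomly purify $\rho_j$ and apply Lemma 4 with $R=\chi$, $w=g$ and $N=O(n^2/g^2)$. For every $u\in\mathcal U$, steer and run the algorithm of Lemma S.1, repeating $O(\log(m/\delta))$ times. List all two-dimensional atoms that appear. For one choice of $u$, each repetition returns $L_j$ with probability at least $0.99-0.06$. Hence the list contains $L_j$ except with probability $\delta/(4m)$.

*Verification.* Each candidate $L$ defines a qubit. Let $\rho_j^L$ be the state left after moving that qubit to the first position by a Clifford $D$ and discarding it.

If $L=L_j$, then $DC_j$ preserves the Pauli algebra of the first qubit, and hence its commutant. So $DC_j$ is a one-qubit Clifford tensored with a Clifford $C_{j+1}$. It follows that $\rho_j^L=\rho_{j+1}$, which has rank $\chi$.

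If $L\ne L_j$, let $G$ be the corresponding Pauli group in the latent frame. Let $V$ be the block row with blocks $PW_j$ for $P\in G$. Up to a unitary,

$$\frac I2\otimes\rho_j^L=\frac14\sum_{P\in G}PW_j\tau_jW_j^\dagger P\succeq\frac g4VV^\dagger.$$

Lemma S.4(b) gives $V^\dagger V\succeq g^2I_{4\chi}$. Thus $\rho_j^L$ has $2\chi$ eigenvalues that are at least $g^3/2$.

We now use the standard rank test [23], which projects $\chi+1$ copies of $\rho_j^L$ onto their antisymmetric subspace. Its success probability is the elementary symmetric polynomial of degree $\chi+1$ in the eigenvalues. This is zero for $L=L_j$, and at least $(g^3/2)^{\chi+1}$ for every other candidate.

Repeat the test $(2/g^3)^{\chi+1}\ln(4m\ell/\delta)$ times per candidate, where $\ell$ is the length of the list. This eliminates every false candidate except with probability $\delta/(4m)$, and it never eliminates $L_j$. The invariant now holds for $j+1$.

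*Final estimation.* After $m-1$ rounds, the recovered Cliffords compose to a decoder $D$ such that $DC$ is a product of Cliffords on individual sites. The decoded anchored state has Schmidt rank at most $\chi$ across every cut of the qubit line, with $\mathsf B$ placed first. The same holds for any purification of $D\rho D^\dagger$ by a $b$-qubit register.

Apply MPS tomography to the decoded anchored state, or to a random purification in the mixed case. Then undo $D$ and, in the mixed case, discard the purifying register.

Condition 1 implies $g\le1/\chi$, so each round costs $(n/g)^{O(\chi)}\operatorname{poly}(\log(1/\delta))$. This proves the theorem. ∎

## S5. Nondegeneracy of Random Tensors

*Proof of Proposition 8.* We use the following standard consequence of Weierstrass preparation. Let $f$ be a real-analytic function, not identically zero, on a compact connected analytic manifold with a smooth probability measure. Then there are $K,\kappa>0$ such that $\Pr(|f|\le t)\le Kt^\kappa$ for all $t>0$.

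We apply it to $f=\det F$, where $F$ is a bounded positive semidefinite matrix whose entries are polynomials in a bounded number of Haar isometries and their conjugates. If $F$ is invertible for one choice of the isometries, we obtain

$$\Pr(\lambda_{\min}(F)\le t)\le K't^\kappa. \tag{S2}$$

Only finitely many matrix functions $F$ occur below for each $\chi$, so the constants depend only on $\chi$. It remains to give one invertible example for each condition.

*Condition 1.* Suppose at least $b$ random steps precede $\tau_j$. Condition on the tensors before the last $b$ of these steps. The bond state at that point dominates $vv^\dagger/\chi$ for a unit vector $v$. Hence $\tau_j\succeq F/\chi$, where $F$ is the bond state obtained from $vv^\dagger$ after $b$ steps.

Under Haar measure the law of $F$ does not depend on $v$, so take $v=|0^b\rangle$. Let the $i$th step apply a Hadamard gate to bond qubit $i$, followed by a CNOT from that qubit to the emitted qubit. This gives $F=I/\chi$.

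If fewer than $b$ steps precede $\tau_j$, then $\tau_1=I/\chi$. Take $F=\tau_j$ and use the isometries $v\mapsto|0\rangle\otimes v$.

*Condition 2.* Here $F$ is the Gram matrix that defines $\operatorname{sep}$. Write $G=\{I,P\}$, with $P$ acting on the $(b+1)$-qubit output of $A_s$. Let the image of $A_s$ be an eigenspace of a Pauli that anticommutes with $P$. Its two translates are orthogonal, so $F=I$.

*Condition 3.* Again $F$ is the Gram matrix. Up to a Clifford on the output of $A_s$, the restriction of $G$ is $\langle X_1,Z_1\rangle$ or $\langle Z_1,Z_2\rangle$. Let $L_0$ be the subspace in which the first two qubits are in a Bell state or in $|{+}{+}\rangle$, respectively. It has dimension $\chi/2$, and its four translates are orthogonal.

Choose $A_s$ with image containing $L_0$, and choose $A_{s-1}$ with image $\mathbb C^2\otimes A_s^\dagger L_0$. The image of $(I\otimes A_s)A_{s-1}$ is then $\mathbb C^2\otimes L_0$. Its four translates are orthogonal however $G$ acts on site $s-1$, so $F=I$.

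There are $O_\chi(n)$ events in total, each involving at most $b+1$ tensors. Changing from Haar measure to the given densities multiplies each probability by at most $\vartheta^{b+1}$. By Eq. (S2), $g$-nondegeneracy fails with probability $O_\chi(n\vartheta^{b+1}g^\kappa)$. This is at most $\delta$ for $g=(\delta/(\vartheta n))^c$ with $c=c(\chi)$ large enough. ∎

## S6. Black-Box Lower Bounds

*Proof of Proposition 9.* We use the hybrid argument of Ref. [24]. Let $\psi_1,\dots,\psi_k$ be random orthonormal states, all orthogonal to $|0^n\rangle$. Suppose that the target state does not depend on this random choice, and that

$$\Pi=\sum_i\psi_i^{\otimes N}\quad\text{satisfies}\quad\|\mathbb E\,\Pi\|\le p\le1.$$

Give the states distinct, uniformly random names $s_i\in\{0,1\}^\ell$, with $k2^{-\ell}\le p$. Every other string names $|0^n\rangle$. The learner is the unitary

$$\sum_i\psi_i^{\otimes N}\otimes X^{s_i}+(I-\Pi)\otimes I,$$

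which learns this class exactly from $N$ copies. The preparation unitary maps $|0^n\rangle$ to $\psi_i$ when its name register holds $s_i$, and acts trivially on all other names. A correct answer must contain some $s_i$.

Compare the real run with a null run in which both unitaries are replaced by the identity. The states of the null run are independent of the $\psi_i$ and of the names. On any such state, one real call differs from the identity by at most $2\sqrt p$ in root-mean-square norm. By the triangle inequality, the final states differ by at most $2Q\sqrt p$ in the same norm.

The answer of the null run contains some $s_i$ with probability at most $Qp$. The real success probability is therefore at most

$$(\sqrt{Qp}+2Q\sqrt p)^2\le9Q^2p.$$

Constant success probability requires $Q=\Omega(p^{-1/2})$.

For mixtures, take a Haar-random basis of a fixed $k$-dimensional subspace. Its uniform mixture does not depend on the basis. Each $\mathbb E\,\psi_i^{\otimes N}$ is maximally mixed on the symmetric subspace, so we may take $p=k/\binom{N+k-1}{k-1}$.

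For superpositions, fix $\phi$ and let $\psi_\pm=(\phi\pm\xi)/\sqrt2$, where $\xi$ is Haar random in an $N$-dimensional subspace orthogonal to $\phi$. The target $(\psi_++\psi_-)/\sqrt2$ equals $\phi$. The average $\mathbb E\,\psi_\pm^{\otimes N}$ is block diagonal in the number $j$ of registers orthogonal to $\phi$. Its nonzero eigenvalue on block $j$ is

$$2^{-N}\binom Nj\Big/\binom{N+j-1}{j}\le2^{-N}.$$

We may therefore take $p=2^{1-N}$. ∎
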